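# A Short Proof of the Whitening Rate of Coupling-based Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling flows with random rotations drive the covariance of their input to the identity. Draxler, Schnörr and Köthe [1] showed that this happens at an explicit linear rate in the depth, measured in Kullback-Leibler divergence. We give a short, self-contained proof of their theorem with the same assumptions and constants. It needs no integration formulas on the orthogonal group, no refined AM-GM inequality, no bound on the condition number and no monotonicity of the rate. It also proves more. For initial divergence $S$, the guaranteed relative progress per block improves from $O(e^{-2S})$ to order $1/(1+S)$, which is the correct order in every fixed dimension $D\ge4$.

## 1 Introduction

A normalizing flow is an invertible map trained to send data to a standard normal distribution. Coupling-based flows such as RealNVP [2] and Glow [3] compose it from blocks that update one half of the coordinates given the other half. To succeed, such a flow must in particular whiten the data. The part of the loss responsible for this is the *non-Standardness* $\mathcal S$.

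The main theorem of [1] (Theorem 3 there and here) states that $L$ randomly rotated blocks achieve

$$\mathbb E[\mathcal S(\Sigma_L)]\le\gamma(\mathcal S(\Sigma))^L\,\mathcal S(\Sigma)$$

for an explicit $\gamma<1$. Its proof treats a large condition number as the bad case, and so has to determine how large the condition number can be at a given loss. Our observation is that **a large condition number itself guarantees progress**, because it forces an eigenvalue away from $1$. A distinction of two cases then replaces the extremal problem and the analysis of $\gamma$.

Our contributions are:

- We prove the convergence theorem of [1] at full strength. The entire argument, including the derivation of the optimal block, is in Appendices A.1–A.4 and uses no result of [1].
- The same argument gives an exponentially better dependence on the initial loss, and we show that its order is optimal.
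- We also recover the two single-block guarantees of [1], the first without projected orbital measures and with two misprints corrected. The main theorem needs neither.

## 2 Related work

The only earlier proof of the rate that we know is the original one [1]. Later work quotes the theorem [6] or addresses universality [7]. The original proof bounds the progress of a block by the off-diagonal part of the rotated covariance, and we keep this starting point. It then uses four further ingredients: integrals of monomials over the orthogonal group [4], the Cartwright–Field inequality [5], the maximal condition number at fixed trace and determinant, and the monotonicity of $\gamma$. The last two are stated there without derivation.

We replace the first ingredient by a rotation through $45^\circ$, a standard device for Haar moments. We replace the other three by Lemma 2. One of its two cases is a second-order Taylor estimate in the spirit of [5].

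Similar iterations have been analyzed in other settings. Chen and Liu [8] give a contraction factor for Gaussianization with random rotations, in terms of the current condition number. Detherage and Shah [9] orthogonalize random pairs of vectors and track a log-determinant. Their rate depends on the initial potential in the same way as our Eq. (9). They compare the determinant with a Frobenius norm by solving a constrained optimization problem.

The precise single-block bound in [1] rests on Olshanski's projected orbital measures [10], and a related unitary average is evaluated in [11]. We derive the bound from a formula for Gaussian quadratic forms due to Gao, Smith and Clark [13], in a line of work going back to Khatri [12]. We include an elementary proof of that formula.

## 3 Coupling-based normalizing flows

We work in the setting of [1]. The dimension is $D=2n$, and the data have a positive definite covariance $\Sigma$ with eigenvalues $\lambda_1,\dots,\lambda_D$.

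A *coupling block* first rotates its input by an orthogonal matrix $Q$. It then modifies the last $n$ (*active*) coordinates using the first $n$ (*passive*) ones, and finally rescales and shifts each coordinate. As in [1], we consider the affine-linear blocks

$$x\mapsto \operatorname{Diag}(r)\begin{pmatrix}I&0\\T&I\end{pmatrix}Qx+u,\qquad r\in\mathbb R_{>0}^D,\quad T\in\mathbb R^{n\times n},\quad u\in\mathbb R^D.\tag{1}$$

Every architecture that can represent these maps can therefore attain the guarantees below. The parameters $r,T,u$ are trained. The rotations are fixed in advance, independent, and Haar distributed on $O(D)$ unless stated otherwise. We write $\|\cdot\|$ for the Euclidean and Frobenius norms.

## 4 Coupling layers as whitening steps

The non-Standardness of data with mean $m$ and covariance $\Sigma$ is

$$\mathcal S=\mathrm{KL}\big(\mathcal N(m,\Sigma)\,\|\,\mathcal N(0,I)\big)=\tfrac12\big(\|m\|^2+\operatorname{tr}\Sigma-D-\log\det\Sigma\big).$$

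The following two assumptions of [1] are in force throughout.

**Assumption 1.** The mean is $m=0$.

**Assumption 2.** The trace is $\operatorname{tr}\Sigma=D$.

They imply $\lambda_{\min}\le1\le\lambda_{\max}$ and

$$\mathcal S(\Sigma)=-\tfrac12\log\det\Sigma=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i).\tag{2}$$

The best block regresses the active coordinates on the passive ones and then normalizes all variances, as found in [1, Proposition 2]. We need this in the following form.

**Proposition 1** (Proof in Appendix A.1). *Fix $Q$ and write*

$$Q\Sigma Q^\top=\begin{pmatrix}A&B\\B^\top&C\end{pmatrix}.$$

*Let $d_1,\dots,d_D$ be the diagonal entries of $A$, followed by those of $C-B^\top A^{-1}B$. A unique block (1) minimizes the non-Standardness of the output. This output satisfies Assumptions 1 and 2, and its covariance $\Sigma_1$ obeys*

$$\mathcal S(\Sigma_1)=\mathcal S(\Sigma)+\frac12\sum_i\log d_i\;\le\;\mathcal S(\Sigma)-\frac{\|B\|^2}{2\lambda_{\max}}.\tag{3}$$

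Repeating this step with rotations $Q_1,Q_2,\dots$ defines the covariances $\Sigma_1,\Sigma_2,\dots$ studied in [1]. We put $\Sigma_0=\Sigma$.

## 5 Explicit convergence rate

We abbreviate

$$S=\mathcal S(\Sigma),\qquad c=\frac{D^2}{(D-1)(D+2)}\le1,\qquad g=e^{-2S/D},\qquad \theta_0=\frac{1-\sqrt{1-g^D}}{1+\sqrt{1-g^D}}.$$

### 5.1 Single block guarantees

Two facts turn Eq. (3) into a contraction. First, a random rotation places a fixed share of $\Sigma-I$ in the block $B$.

**Lemma 1** (Proof in Appendix A.2). $\ \mathbb E\|B\|^2=\frac c4\|\Sigma-I\|^2$.

Second, $\|\Sigma-I\|^2/\lambda_{\max}$ controls the loss. Call $\theta\in(0,1]$ *admissible for $\Sigma$* if

$$8\theta\,\mathcal S(\Sigma)\le(1-\theta)^2.$$

**An admissible $\theta$ stays admissible when the loss decreases.**

**Lemma 2** (Proof in Appendix A.3). *If $\theta$ is admissible for $\Sigma$, then $\|\Sigma-I\|^2\ge4\theta\lambda_{\max}\mathcal S(\Sigma)$.*

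Averaging Eq. (3) and inserting both lemmas gives, for every admissible $\theta$,

$$\mathbb E[\mathcal S(\Sigma_1)]\le\mathcal S(\Sigma)-\frac{c\,\|\Sigma-I\|^2}{8\lambda_{\max}}\le\Big(1-\frac{c\theta}2\Big)\mathcal S(\Sigma).\tag{4}$$

This is all that Section 5.2 uses. For completeness, we next recover the two single-block theorems of [1].

#### 5.1.1 Precise guarantee

Here $Q$ is unitary, and $\Sigma_1$ is defined by the same regression and rescaling, with adjoints in place of transposes. Let $e_k$ be the $k$th elementary symmetric polynomial, and let $\lambda_{\ne i}$ denote the eigenvalues other than $\lambda_i$.

**Theorem 1** (Proof in Appendix A.6). *If $Q$ is Haar distributed on $U(D)$ and the $\lambda_i$ are distinct, then*

$$\mathbb E[\mathcal S(\Sigma_1)]<S+\frac D4\log\Bigg((-1)^{n+1}\sum_{i=1}^D\frac{\lambda_i^{1-n}\log(\lambda_i)\,e_{n-1}(\lambda_{\ne i}^{-1})}{\prod_{j\ne i}(\lambda_j^{-1}-\lambda_i^{-1})}\Bigg).\tag{5}$$

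This is [1, Theorem 1] with two misprints corrected. The sign of the denominator follows the appendix of [1]; the convention in its main text makes the argument of the logarithm negative. Also, the prefactor is printed there as $D/2$. That cannot hold, since for $D=2$ and eigenvalues $1\pm x$ the right side would be $-x^2/6+O(x^4)$, which is negative for small $x$.

#### 5.1.2 Interpretable guarantee

**Theorem 2** (Proof in Appendix A.5). *For $\Sigma\ne I$ and $\operatorname{Var}[\lambda]=\|\Sigma-I\|^2/D$,*

$$\mathbb E[\mathcal S(\Sigma_1)]\le S+\frac D4\log\Big(1-\frac{c\operatorname{Var}[\lambda]}{2\lambda_{\max}}\Big)\le S+\frac D4\log\big(1-c\theta_0(1-g)\big)<S.\tag{6}$$

### 5.2 Deep network guarantee

Since the loss never increases, a single $\theta$ serves for all blocks.

**Theorem 3** (Proof in Appendix A.4). *Let $\Sigma\neq I$. For every $\theta$ admissible for $\Sigma$ and every $L\ge0$,*

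$$\mathbb E[\mathcal S(\Sigma_L)]\le\Big(1-\frac{c\theta}2\Big)^LS.\tag{7}$$

*In particular, the bound of [1, Theorem 3] holds:*

$$\mathbb E[\mathcal S(\Sigma_L)]\le\gamma(S)^LS,\qquad\gamma(S)=1+\frac D{4S}\log\big(1-c\theta_0(1-g)\big)<1.\tag{8}$$

*Moreover,*

$$\mathbb E[\mathcal S(\Sigma_L)]\le\Big(1-\frac c{4+16S}\Big)^LS.\tag{9}$$

In the excluded case $\Sigma=I$, the loss is zero at every depth.

The proof shows that $1-\gamma(S)\le c\theta_0/2$, which is at most $e^{-2S}/2$. For large $S$, Eq. (8) thus needs exponentially many blocks to certify that the loss has halved, whereas Eq. (9) needs $O(S)$. The largest admissible value, $\theta=(\sqrt{1+2S}+\sqrt{2S})^{-2}$, improves on both bounds for every $S>0$.

The order $1/S$ of the relative progress cannot be improved:

**Proposition 2** (Proof in Appendix A.7). *For each even $D\ge4$ there are a constant $C_D$ and covariances with arbitrarily large $S$ such that $\mathbb E[\mathcal S(\Sigma_1)]\ge(1-C_D/S)\,S$.*

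## 6 Conclusion

The whitening rate of coupling flows follows from three elementary facts. A block gains at least $\|B\|^2/(2\lambda_{\max})$. A random rotation moves a fixed share of $\|\Sigma-I\|^2$ into $B$. The resulting gain is a definite fraction of the loss, whether or not $\Sigma$ is well conditioned.

Like [1], our analysis concerns the first two moments under block-wise training. It says nothing about the non-Gaussian part of the loss, or about how much faster jointly trained blocks can be.

# Appendix

## A Detailed proofs

Sections A.1–A.4 form the complete proof of the main theorem. Sections A.5–A.7 prove the supplementary results.

### A.1 Proof of Proposition 1

The output has mean $u$, so $u=0$ is optimal. The shear in Eq. (1) preserves the determinant and the passive covariance $A$. It turns the active covariance into

$$C-B^\top A^{-1}B+(T+B^\top A^{-1})\,A\,(T+B^\top A^{-1})^\top.$$

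The variances $\delta_i$ after the shear therefore satisfy $\delta_i\ge d_i$, with equality for all $i$ exactly when $T=-B^\top A^{-1}$. After rescaling, the loss is

$$\mathcal S(\Sigma)+\tfrac12\sum_i\big(r_i^2\delta_i-1-\log r_i^2\big)\ge\mathcal S(\Sigma)+\tfrac12\sum_i\log\delta_i,$$

with equality exactly when all output variances $r_i^2\delta_i$ equal $1$. This identifies the minimizer and gives both $\operatorname{tr}\Sigma_1=D$ and the equality in Eq. (3). Finally, $\operatorname{tr}A+\operatorname{tr}C=D$ and $A\preceq\lambda_{\max}I$ give

$$\sum_i\log d_i\le\sum_i(d_i-1)=-\operatorname{tr}(B^\top A^{-1}B)\le-\|B\|^2/\lambda_{\max}.\qquad\square$$

### A.2 Proof of Lemma 1

The matrix $X=Q(\Sigma-I)Q^\top$ is symmetric and traceless, and it has the same law in every orthonormal basis. So its off-diagonal entries share one second moment $\sigma^2$. Rotating the $(i,j)$-plane through $45^\circ$ turns $X_{ij}$ into $\pm(X_{ii}-X_{jj})/2$, hence $\mathbb E(X_{ii}-X_{jj})^2=4\sigma^2$ for $i\ne j$. As $\operatorname{tr}X=0$,

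$$\|\Sigma-I\|^2=\|X\|^2=\sum_{i\ne j}\Big(X_{ij}^2+\frac{(X_{ii}-X_{jj})^2}{2D}\Big).$$

Taking expectations gives $\|\Sigma-I\|^2=(D-1)(D+2)\sigma^2$. The claim follows because $B$ consists of $D^2/4$ off-diagonal entries of $X$. $\square$

### A.3 Proof of Lemma 2

*Case $\lambda_{\min}\ge\theta\lambda_{\max}$.* We have

$$\lambda_i-1-\log\lambda_i=\int_1^{\lambda_i}\frac{t-1}t\,dt\le\frac{(\lambda_i-1)^2}{2\lambda_{\min}}.$$

Summing and using Eq. (2) gives $\|\Sigma-I\|^2\ge4\lambda_{\min}S\ge4\theta\lambda_{\max}S$.

*Case $\lambda_{\min}<\theta\lambda_{\max}$.* Keep only the two extreme eigenvalues, then use admissibility and $\lambda_{\max}\ge1$:

$$\|\Sigma-I\|^2\ge\tfrac12(\lambda_{\max}-\lambda_{\min})^2\ge\tfrac12(1-\theta)^2\lambda_{\max}^2\ge4\theta\lambda_{\max}S.\qquad\square$$

### A.4 Proof of Theorem 3

By Eq. (3), $\mathcal S(\Sigma_l)\le S$ for every choice of rotations, so $\theta$ is admissible for every $\Sigma_l$. Since $Q_{l+1}$ is independent of $\Sigma_l$, Eq. (4) gives

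$$\mathbb E[\mathcal S(\Sigma_{l+1})\mid\Sigma_l]\le(1-c\theta/2)\,\mathcal S(\Sigma_l).$$

Induction yields Eq. (7). It remains to choose $\theta$.

The value $\theta_0$ is admissible because

$$\frac{(1-\theta_0)^2}{\theta_0}=\frac{4(1-g^D)}{g^D}=4(e^{2S}-1)\ge8S.$$

By concavity of the logarithm, $0>\log(1-c\theta_0+c\theta_0g)\ge c\theta_0\log g=-2c\theta_0S/D$. This says that $1>\gamma(S)\ge1-c\theta_0/2$, which proves Eq. (8).

The value $\theta=1/(2+8S)$ is admissible because $(1-\theta)^2\ge1-2\theta=8\theta S$. This proves Eq. (9). $\square$

### A.5 Proof of Theorem 2

By symmetry, every diagonal entry of $Q\Sigma Q^\top$ has mean $1$. So the passive $d_i$ have mean $1$, and the active $d_i$ have a common mean $v$. Jensen's inequality applied to the equality in Eq. (3) gives

$$\mathbb E[\mathcal S(\Sigma_1)]<S+\tfrac D4\log v.\tag{10}$$

The inequality is strict because $d_1$ is not almost surely constant when $\Sigma\ne I$. By Lemma 1,

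$$v=1-\frac1n\,\mathbb E\operatorname{tr}(B^\top A^{-1}B)\le1-\frac{\mathbb E\|B\|^2}{n\lambda_{\max}}=1-\frac{c\operatorname{Var}[\lambda]}{2\lambda_{\max}}.$$

By Lemma 2 with $\theta=\theta_0$,

$$\frac{\operatorname{Var}[\lambda]}{2\lambda_{\max}}\ge\frac{2\theta_0S}D=-\theta_0\log g\ge\theta_0(1-g)>0.\qquad\square$$

### A.6 Proof of Theorem 1

The equality in Eq. (3), and with it Eq. (10), holds unchanged for unitary $Q$. It therefore suffices to show that $v=\mathbb E[d_{n+1}]$ is the argument of the logarithm in Eq. (5).

**Lemma 3** (cf. [12, 13]). *Let $N\ge2$, let $f,h_1,\dots,h_D$ be independent standard complex Gaussian vectors in $\mathbb C^N$, and let $W=\sum_i\mu_ih_ih_i^*$ with all $\mu_i>0$. Then*

$$\mathbb P[W\succeq ff^*]=\frac{\sum_{k\ge N}e_k(\mu)}{\prod_i(1+\mu_i)}.$$

*Proof.* Put $q_i=\mu_i/(1+\mu_i)$. The right side is the probability of at least $N$ heads among independent coins with biases $q_i$, so it is affine in each $q_i$. We show that the left side is also affine in each $q_i$, and has the same limits at the vertices of $[0,1]^D$. These two properties determine a function on $(0,1)^D$.

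*Affinity.* Fix $i$, drop it from the notation, and fix a matrix $V\succ0$. Consider the $2\times2$ matrix $K=(f,h)^*V^{-1}(f,h)$, with eigenvalues $0\le\alpha\le\beta$. By the Sherman–Morrison formula,

$$V+\mu hh^*\succeq ff^*\iff K_{11}-\frac{\mu|K_{12}|^2}{1+\mu K_{22}}\le1\iff K_{11}\le1-q\det(I-K).$$

Call the last threshold $\tau=1-q(1-\alpha)(1-\beta)$. The law of $K$ is invariant under conjugation by $U(2)$, and $|z_1|^2$ is uniform on $[0,1]$ for a uniform unit vector $z\in\mathbb C^2$. So given $\alpha$ and $\beta$, the entry $K_{11}$ is uniform on $[\alpha,\beta]$. The conditional probability of $K_{11}\le\tau$ is therefore:

- $1$ if $\beta\le1$, since then $\tau\ge\beta$;
- $0$ if $\alpha>1$, since then $\tau<1$;
- $(\tau-\alpha)/(\beta-\alpha)$ if $\alpha\le1<\beta$, since then $1\le\tau\le\beta$.

Each expression is affine in $q$. Now average over $V=\varepsilon I+\sum_{j\ne i}\mu_jh_jh_j^*$ and let $\varepsilon\downarrow0$. The events decrease to $\{W\succeq ff^*\}$, and affinity passes to the limit.

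*Vertices.* Let $\mu_j=t$ for $j\in J$ and $\mu_j=1/t$ otherwise, with $t\to\infty$. If $|J|\ge N$, the vectors $h_j$, $j\in J$, almost surely span $\mathbb C^N$, so eventually $W\succeq ff^*$. If $|J|<N$, there is almost surely an $x$ orthogonal to these vectors with $x^*f\ne0$. Then $x^*Wx\to0$, so the event eventually fails. The limits are $1$ and $0$, as for the coins. $\square$

To compute $v$, assume by Haar invariance that $\Sigma$ is diagonal, and take $N=n+1$. Let $H$ be the $D\times N$ matrix with rows $h_i^*$, and put

$$W=H^*\Sigma H=\sum_i\lambda_ih_ih_i^*,\qquad Y=\frac1{f^*W^{-1}f}.$$

Gram–Schmidt gives $H=UR$, where $R$ is upper triangular and $U$ is independent of $R$ and distributed as the first $N$ columns of $Q^*$. Thus

$$\frac1{(W^{-1})_{NN}}=\frac{R_{NN}^2}{((U^*\Sigma U)^{-1})_{NN}},$$

and $1/((U^*\Sigma U)^{-1})_{NN}$ is distributed as the Schur complement $d_{n+1}$. The variables $R_{NN}^2$ and $\|f\|^2$ have Gamma laws with unit scale and shapes $D-n=n$ and $n+1$, respectively. Since $W$ is unitarily invariant in law and independent of $f$,

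$$\mathbb E[Y]=\mathbb E\big[\|f\|^{-2}\big]\;\mathbb E\big[1/(W^{-1})_{NN}\big]=\tfrac1n\cdot nv=v.$$

We have $Y\ge s$ exactly when $W/s\succeq ff^*$. Lemma 3 with $\mu_i=\lambda_i/s$ therefore yields

$$v=\int_0^\infty\frac{P(s)}{\prod_i(s+\lambda_i)}\,ds,\qquad P(s)=\sum_{k=n+1}^De_k(\lambda)\,s^{D-k}.$$

The integrand equals $\sum_i\rho_i/(s+\lambda_i)$ with $\rho_i=P(-\lambda_i)/\prod_{j\ne i}(\lambda_j-\lambda_i)$. Since $\deg P\le D-2$, we have $\sum_i\rho_i=0$, so $v=-\sum_i\rho_i\log\lambda_i$. The identity $e_k(\lambda)=e_k(\lambda_{\ne i})+\lambda_ie_{k-1}(\lambda_{\ne i})$ makes $P(-\lambda_i)$ telescope to $-(-\lambda_i)^ne_n(\lambda_{\ne i})$. Hence

$$v=\sum_i\frac{(-\lambda_i)^n\,e_n(\lambda_{\ne i})\log\lambda_i}{\prod_{j\ne i}(\lambda_j-\lambda_i)}.$$

Substituting $e_n(\lambda_{\ne i})=e_{n-1}(\lambda_{\ne i}^{-1})\prod_{j\ne i}\lambda_j$ and $\lambda_j-\lambda_i=-\lambda_i\lambda_j(\lambda_j^{-1}-\lambda_i^{-1})$ gives the expression in Eq. (5). $\square$

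### A.7 Proof of Proposition 2

Let $\Sigma$ have eigenvalue $\varepsilon\in(0,1)$ along a unit vector $w$, and eigenvalue $(D-\varepsilon)/(D-1)$ on $w^\perp$. Then $\Sigma\succeq I-ww^\top$, and $S\to\infty$ as $\varepsilon\to0$. Put $z=Qw$, which is uniform on the unit sphere.

Each $d_i$ equals $y^\top Q\Sigma Q^\top y$, where $y^\top$ is the $i$th row of the optimal shear. Since $n\ge2$, we can fix an active index $j\ne i$. Then $y_i=1$ and $y_j=0$, so Cauchy–Schwarz gives

$$d_i\ge\|y\|^2-(y^\top z)^2\ge\|y\|^2z_j^2\ge z_j^2.$$

By Eq. (3), $\mathbb E[\mathcal S(\Sigma_1)]\ge S-C_D$ with $C_D=-\frac D2\,\mathbb E[\log z_1^2]$. This constant is finite and does not depend on $\varepsilon$. $\square$
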